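# Explicit Hadamard Dictionaries with Uncertainty Principles of Linear Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $n$ be a power of two and let $H$ be the Walsh–Hadamard matrix. We construct $L=2^{O((\log\log n)^2)}$ explicit diagonal sign matrices $D_j$ such that $x\mapsto(HD_1x,\dots,HD_Lx)$ embeds $l_2^n$ into $l_1$ with constant distortion. For every $x$, any $o(1)$ fraction of the output coordinates carries only an $o(1)$ fraction of the mass. Earlier explicit embeddings of this form used $\Theta(n)$ matrices. With the same bound on $L$, the coordinates can be made to follow the law of the Rademacher sum with coefficients $x$, up to error $1/\log n$. With real diagonals they can be made Gaussian to the same accuracy. Conversely, constant distortion requires $L=\Omega(\log n)$ for every choice of real diagonals.

**Keywords:** Norm embeddings, uncertainty principles, Hadamard transform, extractors

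## 1. INTRODUCTION

A *Hadamard dictionary* is an $Ln\times n$ matrix $D$ obtained by stacking $H\operatorname{diag}(d_1),\dots,H\operatorname{diag}(d_L)$. When the *diagonals* $d_j$ are sign vectors, $D$ is a union of $L$ orthonormal bases.

The explicit embedding of $l_2^n$ into $l_1^{n^{1+o(1)}}$ due to Indyk [14] begins with such a matrix. Its diagonals come from a Kerdock set [3], which makes the bases mutually unbiased. It follows that $Dx$ cannot concentrate on $\sqrt n$ coordinates. An embedding needs this for a constant fraction of the coordinates. To close the gap, [14] rearranges $Dx$ with an extractor, applies new dictionaries to the pieces, and repeats $O(\log\log n)$ times.

We ask whether the first step can do all the work. *Can a few diagonals be chosen explicitly so that the dictionary, with nothing applied after it, satisfies an uncertainty principle for sets of linear size?*

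Unbiasedness does not imply this. There are families of about $\sqrt n$ mutually unbiased complex bases, together with a vector that has only half of the maximal entropy in each of them [2]; see also [1]. A full Kerdock set does work, by the fourth moment argument of Rudin [19], but it has $n/2$ diagonals. Cherapanamjeri and Nelson [6] showed that $O(\log^5 n)$ *random* Gaussian diagonals suffice. We know of no earlier explicit choice with $o(n)$ diagonals (see Figure 1).

| Diagonals | Number $L$ | Distortion | Reference | Type |
|---|---|---|---|---|
| quadratic signs | $n/2$ | $\sqrt3$ | [3, 19] | explicit |
| Gaussian | $O(\log^5 n)$ | $1+\epsilon$ | [6] | random |
| signs | $2^{O((\log\log n)^2)}$ | $\sqrt3+\epsilon$ | Theorem 1.1 | explicit |
| quadratic signs | $2^{O((\log\log n)^3)}$ | $\sqrt3+\epsilon$ | Theorem 1.1 | explicit |
| real | $2^{O((\log\log n)^2)}$ | $1+\epsilon$ | Theorem 1.2 | explicit |
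| arbitrary real | $\Omega(\log n)$ | $O(1)$ | Theorem 1.3 | lower bound |

*Figure 1: Hadamard dictionaries as embeddings of $l_2^n$ into $l_1^{Ln}$, for constant $\epsilon>0$.*

Throughout, $n=2^\ell$ with $\ell\ge2$, $0<\epsilon\le1/2$, and $\lambda=\log(\ell/\epsilon)$. Coordinates are indexed by $V=\mathbb F_2^\ell$. A sign vector is *quadratic* if it equals $(-1)^q$ for a polynomial $q$ of degree at most two, as the Kerdock diagonals do. A dictionary is *explicit* if $d_j(i)$ can be computed from $(j,i)$ in time polynomial in $\ell/\epsilon$.

**THEOREM 1.1.** *There is an explicit Hadamard dictionary $D$ with $L=2^{O(\lambda\log\ell)}$ sign diagonals such that, for all $x\in\mathbb R^n$ and all sets $S$ of at most $\rho Ln$ coordinates,*
$$\|(Dx)_S\|_2^2\le(\sqrt{3\rho}+\epsilon)\|Dx\|_2^2
\quad\text{and}\quad
\frac{1-\epsilon}{\sqrt3}\|x\|_2\le\frac{\|Dx\|_1}{L\sqrt n}\le\|x\|_2 .$$
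*The diagonals can be taken quadratic, with $L=2^{O(\lambda^2\log\ell)}$.*

We can also control the whole distribution of the output. Let $Y_x$ be a uniformly random coordinate of $\sqrt n\,Dx$. Let $\xi$ be uniform in $\{\pm1\}^n$, and let $g$ be a standard Gaussian variable.

**THEOREM 1.2.** *There are explicit Hadamard dictionaries with $L=2^{O(\lambda(\log\ell+\log^2\lambda))}$ of each of the following kinds.*

*(a) The diagonals are sign vectors, and for all $x\in\mathbb R^n$ and $t\in\mathbb R$,*
$$\big|\Pr[Y_x\le t]-\Pr[\langle\xi,x\rangle\le t]\big|\le\epsilon .$$

*(b) The diagonals are real, and for all $x\in\mathbb R^n$ and all 1-Lipschitz $f$,*
$$\big|\mathbb Ef(Y_x)-\mathbb Ef(\|x\|_2\,g)\big|\le\epsilon\|x\|_2 .$$

For $\epsilon\ge1/\log^{O(1)}n$, the bound in Theorem 1.2 and the first bound in Theorem 1.1 are $2^{O((\log\log n)^2)}$. A bounded number of diagonals, as used in the first step of [14], can never suffice.

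**THEOREM 1.3.** *Suppose that a Hadamard dictionary with $L$ real diagonals embeds $l_2^n$ into $l_1$ with distortion $\Delta$. Then*
$$L\ge\frac{\log n}{16\Delta^2\log(24\Delta^2)}.$$
*If the diagonals are quadratic, then also $\Delta\ge n^{1/(2L+2)}$.*

For $\epsilon\ge1/\log^{O(1)}n$ our dimension $Ln$ has the same form as that of [14] and does not improve on it. The gain is that the embedding is a single layer of Hadamard transforms. Two questions remain open here. We do not close the gap between $\log n$ and $2^{O((\log\log n)^2)}$. Also, our bases are not mutually unbiased, so we do not decide whether a small subset of a Kerdock set can work.

### 1.1 Applications

**Derandomized Hadamard transforms.** Theorem 1.2(b) is a deterministic version of the uniform approximation theorem of [6], with a larger $L$. Taking $f(t)=|t|$ gives distortion $1+O(\epsilon)$.

**Samples for halfspaces with fast evaluation.** By Theorem 1.2(a), the rows of $\sqrt n D$ are sign vectors that fool every halfspace. For $\epsilon\ge1/\log^{O(1)}n$ there are $n^{1+o(1)}$ of them, and their inner products with a given $x$ can all be computed in $n^{1+o(1)}$ operations. At least $n$ vectors are needed when $\epsilon<1/4$, since fewer lie in a hyperplane through the origin. The generators of [7, 11, 17] have size $n^{O(1)}$ or larger. Karnin, Rabani and Shpilka [16] used [14] to obtain samples of almost linear size for the sphere, but these are not sign vectors.

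**Quantum uncertainty relations.** Fawzi, Hayden and Sen [9] adapted [14] to give $2^{O(\lambda\log\ell)}$ bases of $\ell$ qubits in which almost all outcome bits are nearly uniform. Their circuits alternate changes of basis with permutations. Corollary 4.3 gives the same bound with one diagonal gate, one layer of Hadamard gates, and classical linear post-processing.

### 1.2 Our techniques

Write $\chi_v(i)=(-1)^{\langle v,i\rangle}$. A *sketch* of output length $m$ is a list of pairs $(b_\omega,e_\omega)$, $\omega\in\Omega$. Here $b_\omega:V\to\mathbb F_2^m$ is a linear surjection and $e_\omega:V\to\{\pm1\}$. For $v\in V$, define the $2^m\times n$ matrix $A_{\omega,v}$ by
$$(A_{\omega,v}x)_\beta=\sum_{i:\,b_\omega(i)=\beta}e_\omega(i)\chi_v(i)x_i .$$
This is a CountSketch matrix [4] whose buckets are the cosets of a subspace. The sketch has *error* $\delta$ if, for uniform $\omega$ and $v$,
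$$\mathbb E\,\big|\|A_{\omega,v}x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2\qquad\text{for all }x\in\mathbb C^V .$$
All of our upper bounds rest on the next theorem.

**THEOREM 1.4.** *Let $0<\delta\le1/2$, $1\le m_*\le\ell$ and $\Lambda=\log(\ell/\delta)$. There is an explicit sketch with error $\delta$, output length at most $\max(m_*,O(\Lambda))$, and*
$$\log|\Omega|=O(\Lambda\log(2\ell/m_*)).$$
*The same holds with $\Lambda=\log^2(\ell/\delta)$ and all $e_\omega$ quadratic.*

We shrink the index length by a constant factor at a time, following the recursions of [9, 14, 15]. Those of [9, 14] change basis in every round so that the extractor has entropy to work on. A diagonal matrix cannot change basis, and the vector $(|x_i|^2)$ may have no entropy at all. The proof therefore needs another way to handle concentrated vectors.

Split the coordinates into buckets and apply a Hadamard transform inside each. Multiplying a bucket by a character translates its transform. If the translations are produced by an extractor applied to the bucket's name, then the peaks of different buckets cannot line up, except for a small adversarial set of buckets.

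That set is harmless if each of its buckets has essentially one nonzero entry, because the transform of a single entry is flat. A linear lossless condenser arranges this. Thus the mass of $x$ is handled either by the extractor or by the condenser. Both act only through signs and linear relabelings, so all the rounds collapse into one diagonal.

## 2. PRELIMINARIES

Logarithms are to base 2, $\|\cdot\|$ is the $l_2$ norm, and $C$ denotes absolute constants. We have $H_{v,i}=\chi_v(i)/\sqrt n$, so that
$$Y_x=\sum_i d_j(i)\chi_v(i)x_i\quad\text{for uniform }(j,v),\qquad \mathbb E|Y_x|=\frac{\|Dx\|_1}{L\sqrt n}.$$

Every sketch satisfies two identities. Parseval's identity gives
$$\mathbb E_v\|A_{\omega,v}x\|^2=\|x\|^2. \tag{1}$$
For $w\in\mathbb F_2^m$,
$$(A_{\omega,\,v+b_\omega^Tw}\,x)_\beta=\chi_w(\beta)(A_{\omega,v}x)_\beta. \tag{2}$$
Since $|s-1|\le|s^2-1|$ for $s\ge0$, error $\delta$ also implies
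$$\mathbb E\,\big|\|A_{\omega,v}x\|-\|x\|\big|\le\delta\|x\|. \tag{3}$$

Let $W(X,X')$ be the infimum of $\mathbb E|X-X'|$ over couplings. It equals the $L_1$ distance between the two distribution functions. It also equals the supremum of $|\mathbb Ef(X)-\mathbb Ef(X')|$ over 1-Lipschitz $f$. We use three known facts, in which $\xi$ is uniform in $\{\pm1\}^N$.

**FACT 2.1** (Berry–Esseen; see [10] for the second bound). *For nonzero $w\in\mathbb R^N$, the distribution functions of $\langle\xi,w\rangle$ and $\|w\|g$ differ by at most $C\|w\|_\infty/\|w\|$. Also $W(\langle\xi,w\rangle,\|w\|g)\le C\|w\|_\infty$.*

**FACT 2.2** ([8]). *If $M$ entries of $w$ have magnitude at least $\eta>0$, then $\langle\xi,w\rangle$ lies in any given open interval of length $2\eta$ with probability at most $M^{-1/2}$.*

**FACT 2.3** ([11], Corollary 1.2). *There is an explicit list $G\subset\{\pm1\}^N$ with $\log|G|=O(\log(N/\epsilon)(\log\log(N/\epsilon))^2)$ on which every halfspace has probability within $\epsilon$ of its probability under $\xi$.*

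## 3. EXTRACTORS AND CONDENSERS

We use two constructions as black boxes. The first is the linear version of the condenser of [13], which was applied to sparse Walsh–Hadamard transforms in [5].

**FACT 3.1** ([5], Theorem 12 with $p=2$, $\alpha=1$, and Lemma 8). *For $\kappa\le m$ and $0<\delta\le1/2$ there are explicit linear maps $h_y:\mathbb F_2^m\to\mathbb F_2^{m'}$, $y\in\mathcal Y$, with $\log|\mathcal Y|=O(\log(m/\delta))$ and $m'\le\log|\mathcal Y|+2\kappa$, such that*
$$\mathbb E_y|h_y(S)|\ge(1-\delta)|S|\qquad\text{whenever }|S|\le2^\kappa .$$

The second is a strong extractor.

**FACT 3.2** ([13]). *Let $2r\le m\le\ell$ and $r\ge C\Lambda$, where $\Lambda=\log(\ell/\delta)$. There is an explicit map $\mathrm{Ext}:\mathbb F_2^m\times\mathcal Z\to\mathbb F_2^r$ with $\log|\mathcal Z|=O(\Lambda)$ that has the following property. If $\beta$ is uniform on a set of size at least $2^{2r}$ and $z$ is uniform on $\mathcal Z$, then $(\mathrm{Ext}(\beta,z),z)$ is within statistical distance $\delta$ of uniform.*

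*By [18, 21], the same holds with $\Lambda=\log^2(\ell/\delta)$ and $\mathrm{Ext}(\cdot,z)$ linear for every $z$.*

## 4. UNCERTAINTY PRINCIPLES

In this section we consider sketches of any input length $m\le\ell$, that is, with $V$ replaced by $\mathbb F_2^m$. Let $\Lambda$ be either of the two quantities in Fact 3.2.

**LEMMA 4.1.** *Let $C\Lambda\le m\le\ell$ for a large enough $C$, and let $r=\lfloor m/12\rfloor$. There is an explicit sketch from length $m$ to length $m-r$ with error $16\delta$ and $\log|\Omega|=O(\Lambda)$. If the linear extractor is used, its signs are quadratic.*

PROOF. Apply Fact 3.1 with $\kappa=5r$ and error $\delta^2$. For large $C$ we have $\log|\mathcal Y|\le r$ and $2^{1-r}\le\delta^2$. Then $m'\le11r$, so $\ker h_y$ contains a subspace $U_y$ of dimension $r$. Choose linear coordinates $i=(u,\beta)\in\mathbb F_2^r\times\mathbb F_2^{m-r}$ in which $U_y=\{\beta=0\}$. For $\omega=(y,z)$ put
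$$b_\omega(i)=\beta,\qquad e_\omega(i)=(-1)^{\langle u,\mathrm{Ext}(\beta,z)\rangle}.$$
If the extractor is linear, the exponent is quadratic in $i$.

Let $\|x\|=1$. Order the coordinates by decreasing magnitude, breaking ties in a fixed way. Fix $y$. Let $x_\beta$ be the restriction of $x$ to bucket $\beta$, and let $x_\beta^*$ be $x_\beta$ with its first coordinate in this order removed. For $w\in\mathbb F_2^r$ define
$$f_\beta(w)=\Big|\sum_u x_{(u,\beta)}\chi_w(u)\Big|^2-\|x_\beta\|^2 .$$
A uniform character of $\mathbb F_2^m$ has the form $\chi_w(u)\chi_{w'}(\beta)$ with $w$ and $w'$ uniform. Hence the error for this $y$ is
$$\mathcal E_y=\mathbb E_{w,z}\Big|\sum_\beta f_\beta(w+\mathrm{Ext}(\beta,z))\Big| .$$

Each $f_\beta$ has mean zero, and
$$\mathbb E|f_\beta|\le2\|x_\beta\|^2,\qquad \mathbb E|f_\beta|\le4\|x_\beta\|\,\|x_\beta^*\|. \tag{4}$$
The first bound follows from Parseval's identity. For the second, let $a$ be the removed entry and let $X$ be the transform of $x^*_\beta$. Then
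$$|f_\beta|\le2|a||X|+|X|^2+\|x_\beta^*\|^2,$$
and $\mathbb E|X|^2=\|x_\beta^*\|^2$.

**Most buckets.** Let $T(w,z)\in\{\pm1\}$ be the sign of the sum inside $\mathcal E_y$, and let $\bar T$ be its mean. Put
$$t_\beta(w)=\mathbb E_z\,T(w+\mathrm{Ext}(\beta,z),z).$$
Changing variables in each term and using $\mathbb Ef_\beta=0$, we get
$$\mathcal E_y=\sum_\beta\mathbb E_w\,f_\beta(w)\,(t_\beta(w)-\bar T).$$

Fix $w$. Fewer than $2^{2r}$ buckets have $t_\beta(w)>\bar T+2\delta$. Otherwise, the uniform distribution on these buckets and the test $T(w+\cdot\,,\cdot)$ would contradict Fact 3.2. The same bound holds for $t_\beta(w)<\bar T-2\delta$.

Let $B$ be the set of buckets for which $|t_\beta(w)-\bar T|>2\delta$ for some $w$. Then $|B|\le2^{3r+1}$. We use the first bound of (4) outside $B$. Inside $B$ we use the second, together with $|t_\beta-\bar T|\le2$ and the Cauchy–Schwarz inequality. This gives
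$$\mathcal E_y\le4\delta+8\Big(\sum_{\beta\in B}\|x^*_\beta\|^2\Big)^{1/2}. \tag{5}$$

**The remaining buckets.** Let $J$ consist of the first $2^{5r}$ coordinates. Outside $J$ we have $|x_i|^2\le2^{-5r}$. The buckets of $B$ contain at most $2^{4r+1}$ coordinates. So the coordinates outside $J$ contribute at most $2^{1-r}\le\delta^2$ to the sum in (5).

Call a coordinate *displaced* if it is not the first in its bucket. Let $S$ be an initial segment of $J$. Since $U_y\subset\ker h_y$, the number of displaced coordinates in $S$ is at most $|S|-|h_y(S)|$. Its expectation over $y$ is therefore at most $\delta^2|S|$.

The vector $(|x_i|^2)_{i\in J}$ is a nonnegative combination of indicators of initial segments. Hence the displaced coordinates in $J$ have expected total mass at most $\delta^2$. This bound does not depend on $B$.

By (5) and Jensen's inequality, $\mathbb E_y\mathcal E_y\le4\delta+8\sqrt2\,\delta\le16\delta$. □

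**LEMMA 4.2.** *Let $(b_\omega,e_\omega)$ be a sketch with error $\delta$ and output length $m$. Let $(b'_{\omega'},e'_{\omega'})$ be a sketch with error $\delta'$ and input length $m$. Then the pairs*
$$\big(b'_{\omega'}\circ b_\omega,\ \ e_\omega\cdot(e'_{\omega'}\circ b_\omega)\big)$$
*form a sketch with error $\delta+\delta'$. If both sketches have quadratic signs, so does the new one.*

PROOF. The product $A'_{\omega',w}A_{\omega,v}$ is the matrix of the new sketch at $(\omega,\omega')$ and $v+b_\omega^Tw$. The latter vector is uniform and independent of $(\omega,\omega')$. Conditioned on $(\omega,v)$, the second factor changes the squared norm by at most $\delta'\|A_{\omega,v}x\|^2$ in expectation. Now use (1) and the triangle inequality. The last claim holds because $b_\omega$ is linear. □

PROOF OF THEOREM 1.4. Start from the identity sketch. Apply Lemma 4.1, with $\delta/(16\ell)$ in place of $\delta$, as long as the current length exceeds both $m_*$ and the threshold of that lemma. The threshold is $O(\Lambda)$.

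Each application multiplies the length by at most $12/13$. So there are $O(\log(2\ell/m_*))$ applications, and never more than $\ell$. Lemma 4.2 combines them. The changes of coordinates are computed by Gaussian elimination. □

Theorem 1.4 is already an uncertainty principle for the bases $H\operatorname{diag}(e_\omega)$.

**COROLLARY 4.3.**

*(a) There are $2^{O(\lambda\log\ell)}$ explicit bases $H\operatorname{diag}(e_\omega)$, each with a linear map from $V$ onto at least $\ell-O(\lambda)$ bits, that have the following property. For any unit $x\in\mathbb C^V$, draw $v$ with probability $|(H\operatorname{diag}(e_\omega)x)_v|^2$. On average over $\omega$, the image of $v$ is within statistical distance $\epsilon$ of uniform.*

*(b) Fix $\gamma\in(0,1)$ and $\epsilon$. For large $n$, there is an explicit dictionary with $L=(\log n)^{O(\log(2/\gamma))}$ sign diagonals such that $\|(Dx)_S\|^2\le2\epsilon\|Dx\|^2$ for all $x$ and all $|S|\le\epsilon Ln^{1-\gamma}$.*

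PROOF. Take a sketch with error $\epsilon$ and output length $m$, and put $k=2^m$. Group the rows of basis $\omega$ into the cosets $\{v+b_\omega^Tw\}_w$, each of size $k$. By (2) and Parseval's identity, the coset of $v$ carries mass $(k/n)\|A_{\omega,v}x\|^2$.

For (a), take $m_*=1$ and map $v$ to its coset. For (b), take $m_*=\lfloor\gamma\ell\rfloor$, so that $k\le n^\gamma$. Then $S$ meets at most an $\epsilon$ fraction of all the cosets, and these carry at most a $2\epsilon$ fraction of the mass. □

## 5. THE CONSTRUCTION

In this section the sketch is given by Theorem 1.4 with $m_*=1$. We write $A=A_{\omega,v}$, $m$ for the output length, and $k=2^m$. Each dictionary multiplies $e_\omega$ by a function of a short hash of $i$.

PROOF OF THEOREM 1.1. Take $\delta=\epsilon$ and identify $\mathbb F_2^m$ with $\mathbb F_{2^m}$. For $\omega\in\Omega$ and $a\in\mathbb F_{2^m}$, use the diagonal
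$$d_{\omega,a}(i)=e_\omega(i)\,(-1)^{\mathrm{Tr}(a\,b_\omega(i)^3)} .$$
It is quadratic whenever $e_\omega$ is. Both bounds on $L=|\Omega|k$ follow from Theorem 1.4.

Let $\|x\|=1$. Choose $\omega,a,v,w$ independently and uniformly. Then $(\omega,a,v+b_\omega^Tw)$ is a uniform row of $D$, and by (2),
$$Y_x=\sum_\beta(-1)^{\mathrm{Tr}(a\beta^3)}\chi_w(\beta)(Ax)_\beta .$$
If $\beta_1+\dots+\beta_4=0$, then
$$\beta_1^3+\dots+\beta_4^3=(\beta_1+\beta_2)(\beta_1+\beta_3)(\beta_2+\beta_3).$$
This vanishes only when the $\beta_t$ are equal in pairs. Conditioned on $(\omega,v)$, we therefore have
$$\mathbb EY_x^2=\|Ax\|^2,\qquad \mathbb EY_x^4\le3\|Ax\|^4 .$$

**Uncertainty.** Let $\rho_{\omega,v}$ be the conditional probability that the row lies in $S$. By the Cauchy–Schwarz and Jensen inequalities,
$$\frac{\|(Dx)_S\|^2}{\|Dx\|^2}=\mathbb E[Y_x^2\mathbf 1_S]\le\mathbb E\big[\|Ax\|^2\min(1,\sqrt{3\rho_{\omega,v}})\big]\le\sqrt{3\rho}+\epsilon .$$

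**Distortion.** We have $\mathbb E|Y_x|\le(\mathbb EY_x^2)^{1/2}=1$. By Hölder's inequality, the conditional mean of $|Y_x|$ is at least $\|Ax\|/\sqrt3$. By (3), $\mathbb E\|Ax\|\ge1-\epsilon$. □

In the next two proofs we obtain error $O(\epsilon)$, which suffices after rescaling $\epsilon$.

PROOF OF THEOREM 1.2(b). Take $\delta=\epsilon$. Let $R$ be the least power of 4 that is at least $\epsilon^{-2}$, and let $N=kR=(\ell/\epsilon)^{O(1)}$. Let $G\subset\{\pm1\}^{k\times R}$ be given by Fact 2.3 with error $\epsilon/\sqrt N$. For $\omega\in\Omega$ and $\sigma\in G$, use the diagonal
$$d_{\omega,\sigma}(i)=e_\omega(i)\,R^{-1/2}\sum_{t=1}^R\sigma_{b_\omega(i),t}.$$
Then $\log L=O(\lambda\log\ell+\lambda\log^2\lambda)$.

Condition on $(\omega,v)$. We have $Y_x=\langle\sigma,w\rangle$, where $w$ consists of $R$ copies of $Ax/\sqrt R$. Thus $\|w\|=\|Ax\|$ and $\|w\|_\infty\le\epsilon\|Ax\|$.

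For every sign vector $\sigma$ we have $|\langle\sigma,w\rangle|\le\sqrt N\|w\|$. So replacing $\sigma$ by a uniform sign vector moves the law by at most $2\epsilon\|Ax\|$ in the metric $W$. Fact 2.1 now gives, still conditionally,
$$W(Y_x,\|x\|g)\le O(\epsilon)\|Ax\|+\big|\|Ax\|-\|x\|\big| .$$
Average over $(\omega,v)$, using (1), (3) and the convexity of $W$ under mixtures. □

Part (a) must also reproduce the non-Gaussian effect of a few large coordinates. We separate these with an additional hash function, in the manner of [7, 17].

PROOF OF THEOREM 1.2(a). Put
$$\eta=\delta=\epsilon^4,\qquad M=\lceil\eta^{-2}\rceil,\qquad\gamma=\epsilon^4/M^2 .$$
Let $Q$ be the least power of two that is at least $\ell/\gamma$. View $i\in V$ as a polynomial of degree less than $\ell$. For $a\in\mathbb F_Q$, call $i(a)$ the *class* of $i$. For uniform $a$, two distinct coordinates share a class with probability at most $\gamma$.

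Let $G\subset\{\pm1\}^{Q\times k}$ be given by Fact 2.3 with error $\epsilon$. Use the diagonals
$$d_{\omega,a,\sigma}(i)=e_\omega(i)\,\sigma_{i(a),\,b_\omega(i)},\qquad\omega\in\Omega,\ a\in\mathbb F_Q,\ \sigma\in G.$$
Since $Qk=(\ell/\epsilon)^{O(1)}$, the bound on $L$ is the same as in part (b).

Let $x^c$ be the restriction of $x$ to class $c$, and define $Bx=(Ax^c)_{c\in\mathbb F_Q}$. Then $Y_x=\langle\sigma,Bx\rangle$. At the cost of an error $\epsilon$, we take $\sigma$ to be uniform from now on.

Let $J$ hold the $\min(M,n)$ largest coordinates of $x$, and let $y=x-x_J$. With probability at least $1-M^2\gamma\ge1-\epsilon$, the elements of $J$ lie in distinct classes. Call such an $a$ *good*. For good $a$ and any $(\omega,v)$, the variable $\langle\sigma,Bx_J\rangle$ has exactly the law of $\langle\xi,x_J\rangle$. This settles the case $y=0$.

Otherwise, let $u=\min_{i\in J}|x_i|>0$, and rescale $x$ so that $\max(\|y\|,u/\eta)=1$. Then $\|y\|\le1$ and $\|y\|_\infty\le\eta$.

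**Anticoncentration.** We claim that $\langle\xi,x\rangle$ lies in any interval of length $\epsilon$ with probability $O(\epsilon)$. If $\|y\|=1$, this follows from Fact 2.1 after conditioning on $\xi_J$. If not, then $u=\eta$. In that case cover the interval by $O(\epsilon/\eta)$ open intervals of length $2\eta$ and apply Fact 2.2.

By Markov's inequality applied to an optimal coupling, any random variable $X$ therefore satisfies
$$\sup_t\big|\Pr[X\le t]-\Pr[\langle\xi,x\rangle\le t]\big|\le\frac{W(X,\langle\xi,x\rangle)}{\epsilon}+O(\epsilon). \tag{6}$$

**The small coordinates.** Write $y=y'+y''$, where $y'$ is the part of $y$ in the classes that meet $J$. Put
$$\mu=\max_c\|y^c\|,\qquad Z=\sum_c\big|\|Ay^c\|^2-\|y^c\|^2\big| .$$
The sketch is independent of $a$. Using its error bound, identity (1) and the collision probability of the classes, we get
$$\mathbb EZ\le\epsilon^4,\qquad\mathbb E\|By'\|^2=\mathbb E\|y'\|^2\le M\gamma\le\epsilon^4,$$
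$$\mathbb E\mu^4\le\mathbb E\sum_c\|y^c\|^4\le\eta^2+\gamma\le2\epsilon^8 .$$
Since $y''$ is a sum of some of the vectors $y^c$, we also have
$$\|By''\|_\infty\le\mu+\sqrt Z,\qquad\big|\|By''\|-\|y\|\big|\le\sqrt Z+\|y'\| .$$

Fix $(\omega,v)$ and a good $a$. The variables $\langle\sigma,Bx_J\rangle$ and $\langle\sigma,By''\rangle$ involve disjoint classes, so they are independent. Compare each of $\langle\sigma,By''\rangle$ and $\langle\xi,y\rangle$ with a Gaussian by Fact 2.1. This yields
$$W(\langle\sigma,Bx\rangle,\langle\xi,x\rangle)\le\|By'\|+C(\mu+\sqrt Z)+\sqrt Z+\|y'\|+C\eta .$$
The right side has expectation $O(\epsilon^2)$. Apply (6) and average over $(\omega,v,a)$. □

## 6. LOWER BOUNDS

If $U$ is an affine subspace of $V$, then $|\sum_{i\in U}\chi_v(i)|$ equals $|U|$ with probability $1/|U|$ and is zero otherwise. Hence
$$\mathbb E_v\Big|\sum_{i\in U}\chi_v(i)\Big|=1. \tag{7}$$
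We look for a subspace on which the diagonals have almost no effect. Bourgain used subspaces in a similar way to show that dense subsets of the Walsh system do not span Euclidean sections (see [12]). We need the following form of Szemerédi's cube lemma [20].

**LEMMA 6.1.** *Let $s$ be a power of two. If $P\subset V$ has density at least $\alpha$ and $n\ge(2/\alpha)^s$, then $P$ contains an affine subspace with $s$ points.*

PROOF. We build subspaces $U_t$ of dimension $t$ such that $P_t=\{i:i+U_t\subset P\}$ has density at least $2(\alpha/2)^{2^t}$. Start with $U_0=\{0\}$.

If $2^t\le s/2$, then $|P_t|\ge2(2/\alpha)^{s/2}\ge s\ge2^{t+1}$. We have $\sum_u|P_t\cap(P_t+u)|=|P_t|^2$. The terms with $u\in U_t$ contribute $2^t|P_t|\le|P_t|^2/2$. So some $u\notin U_t$ has $|P_t\cap(P_t+u)|\ge|P_t|^2/(2n)$. Adjoin this $u$ to $U_t$. □

PROOF OF THEOREM 1.3. Rescale the diagonals so that $\|x\|\le\mathbb E|Y_x|\le\Delta\|x\|$. On $\mathbb R^L$ use the norm $\|c\|_*=\frac1L\sum_j|c(j)|$, and put $c_i=(d_1(i),\dots,d_L(i))$. Testing on the standard basis gives $1\le\|c_i\|_*\le\Delta$.

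Let $s$ be the power of two with $4\Delta^2<s\le8\Delta^2$. The unit sphere of $\|\cdot\|_*$ has a $(1/s)$-net of size at most $(3s)^L$. So there are a unit vector $c$ and a set $P\subset V$ of density at least $(3s)^{-L}$ such that
$$\big\|c_i/\|c_i\|_*-c\big\|_*\le1/s\qquad\text{for all }i\in P.$$

Suppose that $P$ contains an affine subspace $U$ with $s$ points. Set $x_i=1/\|c_i\|_*$ on $U$ and $x_i=0$ elsewhere. Then $\|x\|\ge\sqrt s/\Delta>2$. On the other hand, by (7),
$$\mathbb E|Y_x|\le\|c\|_*\,\mathbb E_v\Big|\sum_{i\in U}\chi_v(i)\Big|+s\cdot\frac1s=2,$$
which is a contradiction. Lemma 6.1 therefore gives
$$\ell<s(1+L\log(3s))\le16\Delta^2L\log(24\Delta^2).$$

Now suppose that $d_j=(-1)^{q_j}$ with $\deg q_j\le2$, and undo the rescaling. Let $U$ be a maximal subspace on which the alternating forms associated with all the $q_j$ vanish. By maximality, $U$ equals its common orthogonal complement under these $L$ forms. That complement has codimension at most $L\dim U$. Hence $\dim U\ge\ell/(L+1)$.

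Each $q_j$ is affine on $U$. So by (7), the indicator $x$ of $U$ has $\mathbb E|Y_x|=1$, while $\|x\|=\sqrt{|U|}$. For a standard basis vector both quantities equal 1. Thus $\Delta\ge\sqrt{|U|}\ge n^{1/(2L+2)}$. □
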